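# A Regularity Threshold for Nearest Neighbor Classification of Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X=(X_t)_{t\in[0,1]}$ be a path drawn, according to its label $Y\in\{0,1\}$, from one of two elliptic diffusions with bounded coefficients and the same volatility $\sigma_0$. Suppose that $\sigma_0$ is $\alpha$-Hölder and that the difference of the drifts, divided by $\sigma_0^2$, is $\beta$-Hölder. We prove that the $k$-nearest neighbor rule for the supremum distance is consistent when $\alpha+\beta>1$, and that it is inconsistent for a generic model when $\alpha+\beta<1$. In the second case, along a sequence of sample sizes, the rule gives the same label to nearly all paths, however small the Bayes risk.

*Index Terms* — Supervised Classification, Nearest Neighbor Rule, Stochastic Differential Equation, Besicovitch Condition, Small Ball Probabilities.

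## 1 Introduction

In binary supervised classification, one observes a covariate $X$ in a metric space and wants to recover its label $Y\in\{0,1\}$. A rule $g$ is judged by $L(g)=\mathbb P(g(X)\ne Y)$. With $\eta(x)=\mathbb P(Y=1|X=x)$, the minimum is reached by the Bayes rule $g^\star=\mathbf 1\{\eta>1/2\}$. A rule $\hat g_n$ built from $n$ independent copies of $(X,Y)$ is consistent if $\mathbb EL(\hat g_n)\to L(g^\star)$.

The standard model-free rule is the vote of the $k$ nearest neighbors. In $\mathbb R^d$, it is consistent for every distribution when $k\to\infty$ and $k/n\to0$ (Stone, 1977). In a separable metric space, Cérou and Guyader (2006) show that the same holds under the Besicovitch condition

$$\lim_{R\to0}\frac1{\mu(\mathcal B(x,R))}\int_{\mathcal B(x,R)}|\eta-\eta(x)|\,\mathrm d\mu=0\quad\text{for $\mu$-almost all }x,\tag{1.1}$$

where $\mu$ is the law of $X$ and $\mathcal B(x,R)$ is the closed ball. Abraham et al (2006) study the kernel rule in the same spirit. Condition (1.1) may fail, even for a Gaussian measure (Preiss, 1981), and so may the rule itself (see Collins et al, 2020). These counterexamples use distributions built for the purpose. For concrete models of processes, (1.1) is usually checked through the continuity of $\eta$, as in Baíllo and Cuevas (2008).

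Cadre (2013) introduced the nonparametric model in which the classes are two diffusions that differ by their drift. He sets local averaging aside on two grounds, namely that it needs a regularity assumption on $\eta$ and that it is slow, and he builds a rule from the Girsanov formula instead. Later work has refined such model-based rules (Gadat et al, 2020; Denis et al, 2024; Ella-Mintsa, 2026; Meng and Reiß, 2026). Gadat et al also confirm the second objection, by a logarithmic lower bound for nearest neighbors in the white noise model.

Our goal is to decide the first objection: in this model, does the nearest neighbor rule converge to the Bayes risk at all? One may expect that it always does, since the two classes are Markov, share their volatility and have equivalent laws. We prove that the answer depends on a threshold. Let $\alpha$ be the Hölder exponent of the volatility, and $\beta$ that of the integrand of the stochastic integral in the Bayes rule. For homogeneous elliptic diffusions with bounded coefficients:

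- if $\alpha+\beta>1$, then (1.1) holds and the rule is consistent;
- if $\alpha+\beta<1$, then for a dense $G_\delta$ set of coefficients, $\limsup_n\mathbb EL(\hat g_n)\ge\max_y\mathbb P(Y=y)$.

As far as we know, neither the threshold nor any failure of the rule for two such diffusions was known. The case $\alpha+\beta=1$ is not treated.

The proofs compare the masses that two diffusions give to a small ball with a random center. For Brownian motion, the logarithmic order of such masses was found by Dereich and Lifshits (2005), see also Lv (2018). Our two classes cannot be distinguished at that order, so we study a typical path in the ball. This path turns out to have slightly smaller increments than the center, which recalls the preference of nearest neighbors for the less dispersed class in high dimension (Hall et al, 2005). A rough volatility turns this small distortion into a diverging error on the log-likelihood ratio.

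Section 2 fixes the model. Consistency is stated in Section 3 and inconsistency in Section 4. The proofs are in Section 5, apart from one Brownian computation, which is in the Appendix.

## 2 Bayes rule and nearest neighbor rule for diffusion models

**Model** – We take the homogeneous case of the model of Cadre (2013). Let $p_0=\mathbb P(Y=0)\in\,]0,1[$, $X_0=0$ and

$$(M):\qquad \mathrm dX_t=\big(b_0+Yf_0\sigma_0\big)(X_t)\,\mathrm dt+\sigma_0(X_t)\,\mathrm dB_t,\qquad t\in[0,1],$$

where $B$ is a Brownian motion independent of $Y$. The function $b_0$ is bounded and Borel, and $\inf\sigma_0>0$. For $\alpha\in\,]0,1]$, let $\mathscr C^\alpha$ be the Banach space of bounded $\alpha$-Hölder functions on $\mathbb R$. We assume that

$$\sigma_0\in\mathscr C^\alpha\quad\text{and}\quad\varphi_0=f_0/\sigma_0\in\mathscr C^\beta .$$

Each equation has a unique weak solution, and only its law matters here. We write $\mu_y$ for the law of $X$ given $Y=y$. The space $C([0,1])$ carries the supremum norm $\|.\|$.

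**Bayes rule** – By the Girsanov formula (Lemma 2.1 in Cadre, 2013), $\mathrm d\mu_1/\mathrm d\mu_0=e^F$ and $\eta=(1-p_0)e^F/(p_0+(1-p_0)e^F)$, where

$$F(X)=\int_0^1\varphi_0(X_t)\,\mathrm dX_t-\int_0^1\big(\varphi_0b_0+\tfrac12\varphi_0^2\sigma_0^2\big)(X_t)\,\mathrm dt .$$

For a locally Hölder function $\varphi$, define the additive functional

$$A^\varphi_{[s,t]}(X)=\int_s^t\varphi(X_u)\,\mathrm dX_u-\int_{X_s}^{X_t}\varphi(y)\,\mathrm dy .$$

It vanishes when $\varphi$ is constant on the range of the path. When $\varphi$ is Lipschitz, Itô's formula gives

$$A^\varphi_{[s,t]}(X)=-\frac12\int_s^t(\varphi'\sigma_0^2)(X_u)\,\mathrm du.\tag{2.1}$$

Hence, if $\psi_0$ is a primitive of the bounded function $2\varphi_0b_0/\sigma_0^2+\varphi_0^2$,

$$F(X)=\int_0^{X_1}\varphi_0(y)\,\mathrm dy+A^{\varphi_0+\psi_0}_{[0,1]}(X).\tag{2.2}$$

**Nearest neighbor rule** – Given $n$ independent copies of $(X,Y)$, we set $\hat g_{n,k}(x)=1$ if more than $k/2$ of the $k$ sample paths closest to $x$ have label 1, and $\hat g_{n,k}(x)=0$ otherwise. Ties between distances are broken by independent uniform variables.

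## 3 Consistency above the threshold

**Theorem 3.1.** *Assume that $\alpha+\beta>1$. Then (1.1) holds. Moreover, for every $0<\gamma<(\alpha+\beta-1)/2$, there is $C>0$ such that for all $1\le k\le n/2$:*

$$\mathbb EL(\hat g_{n,k})-L(g^\star)\le C\Big(\frac1{\sqrt k}+\frac1{(\ln(n/k))^{\gamma}}\Big).$$

*In particular, the rule is consistent when $k\to\infty$ and $k/n\to0$.*

No regularity of $b_0$ is required, and the proof does not rely on continuity of $\eta$.

## 4 Inconsistency below the threshold

**Set of models** – Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, as well as $b_0$ and $p_0$. Consider the closure in $\mathscr C^\alpha\times\mathscr C^\beta$ of the pairs of bounded Lipschitz functions. Let $\mathscr S$ be the set of pairs $(\sigma_0,\varphi_0)$ in this closure such that $\inf\sigma_0>0$ and $\varphi_0\not\equiv0$. As an open subset of a Banach space, $\mathscr S$ is a Baire space. Every model in $\mathscr S$ has $\mu_0\neq\mu_1$, hence $L(g^\star)<1/2$. The Bayes risk is arbitrarily small on suitable open subsets of $\mathscr S$ (take $\sigma_0$ close to 1 and $\varphi_0$ close to a large constant).

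**Number of neighbors** – Fix $q\ge1$ and $v_n\to\infty$ such that the sets

$$\mathscr K_n=\{k\ge1:\ v_n\le n/k\le v_n^q\}$$

are nonempty. The choice $v_n=n/k_n$ covers any given sequence with $k_n/n\to0$. The choice $v_n=n^{1/q}$ covers all $k\le n^{1-1/q}$ at once.

**Theorem 4.1.** *There is a dense $G_\delta$ subset of $\mathscr S$ on which, both for $y=0$ and for $y=1$,*

$$\limsup_{n\to\infty}\mathbb P\big(\hat g_{n,k}(X)=y\ \text{ for all }k\in\mathscr K_n\big)=1 .$$

*Consequently, for these models and for any choice of $\hat k_n\in\mathscr K_n$, even a data-driven one,*

$$\limsup_{n\to\infty}\mathbb EL(\hat g_{n,\hat k_n})\ge\max(p_0,1-p_0)>L(g^\star).$$

The theorem follows from the effect of a single small oscillation of the coefficients.

**Proposition 4.2.** *Let $\alpha',\beta'>0$ with $\alpha'+\beta'<1$, and let $\vartheta=\min(\alpha',1-\alpha'-\beta')/30$. Let $\bar\sigma,\bar\varphi$ be bounded and Lipschitz, with $\inf\bar\sigma>0$, and take*

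$$\sigma_0(y)=\frac{\bar\sigma(y)}{1+\ell^{\alpha'}\cos(y/\ell)},\qquad\varphi_0(y)=\bar\varphi(y)-\ell^{\beta'}\sin(y/\ell).$$

*Then, as $\ell\to0$,*

$$\inf_{\ell^{1-\vartheta}\le R\le\ell^{1-3\vartheta}}\ \frac{\mu_1(\mathcal B(X,R))}{\mu_0(\mathcal B(X,R))}\longrightarrow\infty\quad\text{in probability.}$$

*If the sign of the sine is changed, the same holds with $\mu_0$ and $\mu_1$ exchanged.*

**Remark 4.3.** *Here is a heuristic reading of the exponent. Seen at a resolution $R$ somewhat coarser than $\ell$, the oscillating drift lowers the effective variance of class 1 by about $\ell^{1+\alpha'+\beta'}$. A ball of radius $R$ favors the quieter class at each of $R^{-2}$ time steps. The logarithm of the ratio is thus of order $\ell^{1+\alpha'+\beta'}R^{-2}$, which is nearly $\ell^{\alpha'+\beta'-1}$.*

**Example 1.** *Common regularity* – Suppose that $\sigma_0$ and $f_0$ are both $\alpha$-Hölder. The rule is consistent if $\alpha>1/2$, and generically inconsistent if $\alpha<1/2$.

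**Example 2.** *Almost Lipschitz volatility* – If $\sigma_0$ is Lipschitz, the rule is consistent for every Hölder $f_0$. Now take $1/2\le\alpha<1$, $\beta<1-\alpha$ and $b_0=0$. Both equations have strong solutions (Zvonkin, 1974), and the rule of Cadre (2013), built on a Hölder ball, is consistent by his Corollary 3.3. The nearest neighbor rule generically is not.

## 5 Proofs

### 5.1 Diffusions conditioned to stay in a tube

**Scaling** – Fix a small $r>0$ and let

$$\Lambda=\ln(1/r),\qquad N=r^{-2},\qquad T=\Lambda^2 .$$

We replace each path $x$ by $(x_{r^2t}/r)_{t\in[0,N]}$. A ball of radius $\rho r$, with $\rho\in[1,2]$, becomes a tube of radius $\rho$, and $A^\varphi_{[0,1]}$ becomes $rA^{\varphi(r\cdot)}_{[0,N]}$.

From now on, a diffusion has a volatility $\sigma$ with values in $[1/\kappa,\kappa]$ and a Borel drift bounded by $\kappa r$, for a fixed $\kappa$. We use two of them, the *center* $X$ and the *neighbor* $X'$. They have the same volatility, but their drifts may differ. For a path $x$ and an interval $I$, we let $\nu_I^x$ be the law of $X'$ started on $x$ at the left end of $I$ and conditioned on $\sup_I|X'-x|\le\rho$. Thus $\nu^x_{[0,N]}$ stands for $\mu_0$ or $\mu_1$ conditioned on a ball.

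**Notation** – All estimates hold for small $r$, uniformly in $\rho$ and in the starting points. The constants $c,C>0$ depend only on $\kappa$ and on the fixed norms and exponents. We write $u\lesssim v$ if $|u|\le\Lambda^Cv$. A quantity, or an event, is *negligible* if it, or its probability, is $O(r^j)$ for every $j$.

For a random variable $\xi$, we write $\xi\prec v$ if, for each fixed $j$, its $\mathbb L^p$-norm with $p=j\Lambda^8$ is $\lesssim v$. For a process, this refers to its supremum. The relation $\prec$ is stable under products and, by the Burkholder-Davis-Gundy Inequality, under stochastic integration on $[0,3T]$. If $\xi\prec v$, the Markov and Hölder Inequalities give, for every event $K$:

$$\xi\lesssim v\ \text{ outside an event of probability }e^{-\Lambda^8},\qquad\mathbb E[|\xi|;K]\lesssim v\,\big(\mathbb P(K)+e^{-\Lambda^8}\big).\tag{5.1}$$

**Lemma 5.1.** *If $h$ is absolutely continuous, $h_0=X_0$ and $0<\varepsilon\le1$, then*

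$$\mathbb P\Big(\sup_{[0,t]}|X-h|\le\varepsilon\Big)\ge\exp\Big(-\frac{Ct}{\varepsilon^2}-C\int_0^th'(s)^2\mathrm ds\Big).$$

**Proof.** Let $K$ be this event, and let $\mathbb Q$ be the Girsanov transform under which $X-h$ is a martingale. With $\lambda=\pi/(2\varepsilon)$, the process $\cos(\lambda(X_s-h_s))e^{\lambda^2\kappa^2s/2}$, stopped when it vanishes, is a $\mathbb Q$-submartingale. Hence $\mathbb Q(K)\ge e^{-\lambda^2\kappa^2t/2}$. We conclude with $\mathbb Q(K)^2\le\mathbb P(K)\,\mathbb E(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\le\mathbb P(K)\exp(C\int_0^t(1+h'^2))$. □

Call $[t,t+1]$ *calm* for $x$ if $|x-x_t|\le1/4$ on it. Call $x$ *regular* on an interval if, on this interval,

- $|x_t-x_s|\le\Lambda\max(|t-s|,r)^{1/2}$ for all $s,t$;
- every subinterval of length $T/2$ contains at least $c_0T$ disjoint calm intervals.

By Lemma 5.1, a unit interval is calm with conditional probability at least $c$ given the past. Together with the exponential martingale inequality, this shows that, for $c_0$ small enough, a diffusion is regular on $[0,N]$ outside a negligible event.

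Let $x$ be regular on $I$, with $|I|\geq 1$, and let $X'$ start on $x$. Applying Lemma 5.1 to the linear interpolation of $x$ with mesh of order $\Lambda^{-3}$, we get

$$\mathbb P\Big(\sup_I|X'-x|\le1/4\Big)\ge\exp(-C\Lambda^5|I|).\tag{5.2}$$

For $|I|\le3T$, the right-hand side is at least $\exp(-C\Lambda^7)$. So the terms $e^{-\Lambda^8}$ in (5.1) remain negligible after conditioning on such a tube. We use this constantly.

The next lemma rests on the exchange of paths at meeting times, an idea of Karlin and McGregor (1959), used for Gibbs measures by van den Berg (1993).

**Lemma 5.2.** *(i) If $[t,t+1]\subset I$ is calm for $x$, then under $\nu_I^x$, given the past up to $t$, each of the events $\{X'_{t+1/2}\le x_t-1/2\}$ and $\{X'_{t+1/2}\ge x_t+1/2\}$ has probability at least $c$.*

*(ii) Let $x$ be regular on $[0,N]$, and let $J\subset I\subset[0,N]$ be intervals. Assume that each end of $I$ either is at distance at least $T/2$ from $J$ or is an end of $[0,N]$. Then the law of $X'|_J$ under $\nu^x_{[0,N]}$, given the past up to $\min I$, is at negligible total variation distance from its law under $\nu_I^x$.*

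**Proof.** Take two independent unconditioned copies of $X'$, with any starting points. By the strong Markov property, exchanging them after their first meeting following a fixed time preserves their joint law. It also preserves the set of meeting times.

The same is true of the exchange after the last meeting $\tau$ before a fixed time, when there is one. Indeed, on each of the invariant events $\{\lfloor2^j\tau\rfloor=i\}$, exchange the paths after their first meeting following $i2^{-j}$. This map preserves the law, and it converges to the desired one as $j\to\infty$. By composition, the law is preserved if we exchange the paths between the last meeting before a time interval and the first meeting after it.

(i) Given the past, the conditioned law is the law of $X'$ weighted by $G=\mathbf 1\{\sup_{[t,t+1]}|X'-x|\le\rho\}\,w(X'_{t+1})$, for some $w\ge0$. Let $Z$ be an independent copy started from $x_t+3$ at time $t$. Let $E$ be the event that $Z\ge x_t-3/4$ on $[t,t+1]$, $Z_{t+1/2}\le x_t-1/2$ and $Z_{t+1}\ge x_t+3$. By Lemma 5.1, $\mathbb P(E)\ge c$.

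Suppose that $E$ holds, $G>0$ and $X'_{t+1/2}>x_t-1/2$. Then the paths meet on both sides of $t+1/2$, and $x-\rho\le Z\le X'$ between the two closest meetings. Exchanging them there leaves $G$ unchanged and brings $X'_{t+1/2}$ below $x_t-1/2$. Therefore

$$c\,\mathbb E[G;X'_{t+1/2}>x_t-1/2]\le\mathbb E[G;X'_{t+1/2}\le x_t-1/2].$$

The other event is symmetric.

(ii) Draw independent paths from the two conditioned laws. By (i), they meet in each calm subinterval of $I$ with conditional probability at least $c^2$. So, outside an event of probability $2(1-c^2)^{c_0T}$, they meet in $I$ on both sides of $J$. Here they meet at time 0 if $\min I=0$, and we count $N$ as a meeting if $\max I=N$. On this event, the exchange around $J$ preserves both conditioning events and swaps the restrictions to $J$. □

**Comparison with Brownian motion** – Let $\tilde\sigma$ take values in $[1/\kappa,\kappa]$, with

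$$|\tilde\sigma'|\le\varepsilon,\qquad|\sigma-\tilde\sigma|\le\varepsilon',\qquad\max(r,\varepsilon')\le\varepsilon\le\Lambda^{-C_0},\tag{5.3}$$

where $C_0$ is a large constant. Let $\varsigma\in[1/\kappa,\kappa]$ and let $H$ be a primitive of $\varsigma/\tilde\sigma$. If $X$ has drift $b$ and is driven by $B$, set

$$W_t=H(X_0)+\varsigma B_t+\int_0^t\big(H'b+\tfrac12H''\sigma^2\big)(X_s)\,\mathrm ds,\qquad t\le2T.$$

Define $W'$ from $X'$ in the same way.

**Lemma 5.3.** *(i) We have $H(X)-W\prec\varepsilon'$. There is a probability $\mathbb Q$ under which $W$ is a Brownian motion with volatility $\varsigma$, and both $\mathrm d\mathbb Q/\mathrm d\mathbb P-1$ and $\mathrm d\mathbb P/\mathrm d\mathbb Q-1$ are $\prec\varepsilon$. The same holds for $W'$.*

*(ii) For continuous functions $l,u$, let $K_\theta=\{l-\theta\le W'\le u+\theta\text{ on }[0,2T]\}$. If $\mathbb Q(K_{-c})\ge\exp(-C\Lambda^7)$, then*

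$$\mathbb Q(K_\theta\setminus K_{-\theta})\lesssim\theta\,\mathbb Q(K_0)\quad\text{for }0\le\theta\le\Lambda^{-8}.$$

**Proof.** We have $H(X)-W=\varsigma\int(\sigma/\tilde\sigma-1)(X)\,\mathrm dB$, and the drift of $W$ is $O(\varepsilon)$. So (i) follows from the Girsanov Theorem. Note that $\prec$ then has the same meaning under $\mathbb P$ and $\mathbb Q$.

Gaussian measures are log-concave (Borell, 1974), so $\theta\mapsto\ln\mathbb Q(K_\theta)$ is concave. It is also nondecreasing and nonpositive, hence its slope on $[-c/2,\infty[$ is at most $C\Lambda^7$. This gives (ii). □

We can now reduce the problem to a window of length $2T$. Let $\varphi$ be locally Hölder, with $|\varphi(y)-\varphi(z)|\le C$ for $|y-z|\le1$, and write $A=A^\varphi$. For $x$ regular on $[0,2T]$, let $\bar A_\rho(x)$ be the mean of $A_{[T,T+1]}$ under $\nu^x_{[0,2T]}$. Set

$$m^\varphi_\rho(y)=\mathbb E\big[\bar A_\rho(X)-A_{[T,T+1]}(X);\ X\text{ regular on }[0,2T]\ \big|\ X_0=y\big].$$

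Subtracting from $\varphi$ its value at the starting point, we see that $\sup_{s\le t\le3T}|A_{[s,t]}|\prec1$. Hence $\bar A_\rho\lesssim1$ and $m_\rho^\varphi\lesssim1$. Let $\hat\rho$ be the largest point of $1+r\mathbb N$ not exceeding $\rho$.

**Lemma 5.4.** *Assume that some $\tilde\sigma$ satisfies (5.3). For all centers $X$ outside a negligible set, and for all $\rho\in[1,2]$, we have outside a $\nu^X_{[0,N]}$-negligible set of neighbors:*

$$A_{[0,N]}(X')-A_{[0,N]}(X)-\int_0^{N-2T}m^\varphi_{\hat\rho}(X_t)\,\mathrm dt\ \lesssim\ \sqrt N+N\varepsilon'.$$

**Proof.** First fix a regular center $x$ and work under $\nu^x_{[0,N]}$. Apply (5.1), (5.2) and Lemma 5.2 (ii) to the intervals $J=[j,j+2]\cap[0,N]$. This gives $S\lesssim1$ such that, outside a negligible event, $|A_{[s,t]}(X')|\le S$ whenever $t-s\le1$. Let $a_t$ be $A_{[t+T,t+T+1]}(X')$ truncated at $\pm S$. Outside that event, additivity gives $A_{[0,N]}(X')-\int_0^{N-2T}a_t\mathrm dt\lesssim1$.

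By Lemma 5.2 (ii), the conditional mean of $a_t$ given the past up to $t$ is $\bar A_\rho(x_{t+\cdot})$, up to a negligible error. For fixed $t$, the conditionally centered variables $a_{t+2Tj}$, $j\ge0$, are martingale differences. We apply the Burkholder Inequality with exponent $\Lambda^2$, the Minkowski Inequality in $t\in[0,2T]$, and then the Markov Inequality. Outside a negligible event,

$$A_{[0,N]}(X')-\int_0^{N-2T}\bar A_\rho(x_{t+\cdot})\,\mathrm dt\lesssim\sqrt N.\tag{5.4}$$

Next we change $\rho$ into $\hat\rho$. On a window, use Lemma 5.3 (ii) with $l=H(x-\rho)$ and $u=H(x+\rho)$. Its assumption follows from (5.2) and Lemma 5.3 (i). Up to an event of probability $e^{-\Lambda^8}$, the difference of the tubes of radii $\rho$ and $\hat\rho$ lies in $K_\theta\setminus K_{-\theta}$ with $\theta\lesssim r+\varepsilon'$. By (5.1), $\bar A_\rho-\bar A_{\hat\rho}\lesssim r+\varepsilon'$. So the change in (5.4) is $\lesssim Nr+N\varepsilon'$, and $Nr=\sqrt N$.

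Finally, consider the variable $\bar A_{\hat\rho}(X_{t+\cdot})-A_{[t+T,t+T+1]}(X)$, set to 0 when $X$ is not regular on $[t,t+2T]$. It is $\prec1$, it is measurable at time $t+2T$, and its conditional mean at time $t$ is $m^\varphi_{\hat\rho}(X_t)$. The same martingale argument replaces its integral by $\int m^\varphi_{\hat\rho}(X_t)\mathrm dt$, with an error $\lesssim\sqrt N$ outside a negligible event. Also $A_{[0,N]}(X)-\int_0^{N-2T}A_{[t+T,t+T+1]}(X)\mathrm dt\prec1$. A union bound over the $O(1/r)$ values of $\hat\rho$ ends the proof. □

### 5.2 Proof of Theorem 3.1

Here $\sigma=\sigma_0(r\cdot)$, so that $|\sigma(y)-\sigma(z)|\le C\delta|y-z|^\alpha$ with $\delta=r^\alpha$. We first show that the local bias almost cancels when it is integrated over the starting point.

**Lemma 5.5.** *Let $\lambda\ge1$ and $i\in\mathbb Z$. If $|\psi|\le1$, $|\psi'|\le\lambda$ and $\psi'$ vanishes outside $[i-1,i+2]$, then $\int m_\rho^\psi(y)\,\mathrm dy\lesssim\delta\lambda^{1-\alpha}$.*

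**Proof.** By regularity, $m^\psi_\rho(y)=0$ when $|y-i|>2\Lambda^2$, so the integral is $\lesssim1$. Let $\tilde\sigma$ be $\sigma$ mollified at scale $1/\lambda$, and put $\varepsilon=C\delta\lambda^{1-\alpha}$ and $\varepsilon'=\varepsilon/\lambda$. If $\varepsilon>\Lambda^{-C_0}$, there is nothing to prove. Otherwise (5.3) holds.

Take $\varsigma=\sigma(i)$ and $H(i)=i$, so that $|H'(y)-1|\le C\delta(1+|y-i|)$. Let $\tilde\psi=\psi\circ H^{-1}$. For a starting point $y$ with $y-i\lesssim1$, Lemma 5.3 (i) gives $X-W\prec\varepsilon$ and $\psi(X)-\tilde\psi(W)\prec\lambda\varepsilon'=\varepsilon$. Moreover, $\mathrm d(X-W)=(\sigma(X)-\varsigma)\mathrm dB+O(\varepsilon)\mathrm dt$. Comparing each of the two integrals that define $A$, the second after the change of variable $H$, we obtain

$$A^\psi_{[T,T+1]}(X)-A^{\tilde\psi}_{[T,T+1]}(W)\prec\varepsilon .$$

The same estimates hold for $X'$ and $W'$.

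Outside a negligible event, $X$ and $W$ are regular and $X-W\lesssim\varepsilon$. Fix such a center, and use Lemma 5.3 (ii) with $l=W-\rho$ and $u=W+\rho$. Up to an event of probability $e^{-\Lambda^8}$, the event $\{\|X'-X\|\le\rho\}$ lies between $K_{-\theta}$ and $K_\theta$, with $\theta\lesssim\varepsilon$. In the numerator and denominator of the conditional mean $\bar A_\rho(X)$, replace this event by $K_0$, $\mathbb P$ by $\mathbb Q$, and $A^\psi(X')$ by $A^{\tilde\psi}(W')$. By (5.1), each replacement costs $\lesssim\varepsilon\,\mathbb Q(K_0)$. Averaging over the center, again with $\mathbb Q$ in place of $\mathbb P$, we get

$$m^\psi_\rho(y)-\tilde m(H(y))\lesssim\varepsilon,$$

where $\tilde m$ is the function $m^{\tilde\psi}_\rho$ for two Brownian motions with volatility $\varsigma$.

The Brownian construction commutes with translations. By (2.1), for every path $w$,

$$\int A^{\tilde\psi}_{[T,T+1]}(z+w)\,\mathrm dz=-\frac{\varsigma^2}2\int\tilde\psi'(z)\,\mathrm dz,$$

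which does not depend on $w$. Hence $\int\tilde m=0$. Since $\tilde m\lesssim1$, and $\tilde m$ vanishes at distance more than $2\Lambda^2$ from $i$, we deduce $\int\tilde m(H(y))\mathrm dy\lesssim\delta$. □

**Proof of Theorem 3.1.** Let $\varphi=r^{-\beta}(\varphi_0+\psi_0)(r\cdot)$. It satisfies $|\varphi(y)-\varphi(z)|\le C|y-z|^\beta$ for $|y-z|\le1$. For $i\in\mathbb Z$, let $\varphi^i$ be the continuous function equal to $\varphi-\varphi(i)$ on $[i,i+1]$ and constant on each side of this interval. Then $m^\varphi_\rho=\sum_im_i$, where $m_i=m_\rho^{\varphi^i}$ is $\lesssim1$ and vanishes for $|y-i|>2\Lambda^2$.

Mollifying at dyadic scales, write $\varphi^i$ as a sum over $\lambda=1,2,4,\dots$ of functions $C\lambda^{-\beta}\psi$, with $\psi$ as in Lemma 5.5. Since $\alpha+\beta>1$,

$$\int m_i\lesssim\delta\sum_\lambda\lambda^{1-\alpha-\beta}\lesssim\delta .$$

The oscillation of $\sigma$ on the support of $m_i$ is $\lesssim\delta$, so $e_i=\int m_i\sigma^{-2}$ is also $\lesssim\delta$. Define

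$$\chi(y)=\sum_i\int_{-\infty}^y\big(m_i\sigma^{-2}-e_i\mathbf 1_{[i,i+1[}\big).$$

Each term vanishes for $|y-i|>2\Lambda^2$. Thus $\chi\lesssim1$ and $m_\rho^\varphi-\sigma^2\chi'\lesssim\delta$. By (2.1), $\int_0^{N-2T}(\sigma^2\chi')(X_t)\mathrm dt=-2A^\chi_{[0,N-2T]}(X)$. As $\chi\lesssim1$, this is $\lesssim\sqrt N$ outside a negligible event.

We apply this to each $\hat\rho$, and use Lemma 5.4 with $\sigma$ mollified at scale 1, so that $\varepsilon'=C\delta$. By (2.2), outside the exceptional sets,

$$F(X')-F(X)\lesssim r+r^{1+\beta}(\sqrt N+N\delta)\lesssim r^{\alpha+\beta-1}.$$

This holds whatever the classes of $X$ and $X'$. The function $\eta$ is a Lipschitz function of $F$, and $\mu$ conditioned on a ball is a mixture of $\mu_0$ and $\mu_1$ conditioned on it. Fix $2\gamma<\theta<\alpha+\beta-1$, return to the original scale, and sum over dyadic $r$. Outside a set of centers $x$ of $\mu$-measure $O(r_0)$,

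$$\frac1{\mu(\mathcal B(x,R))}\int_{\mathcal B(x,R)}|\eta-\eta(x)|\,\mathrm d\mu\le R^\theta\quad\text{for all }R\le r_0.\tag{5.5}$$

This proves (1.1). By a limit, (5.5) also holds for open balls.

For the risk bound, we may assume that $n/k$ is large. Let $X^{(1)},X^{(2)},\dots$ be the ordered neighbors of $X$. By Theorem 2.2 in Devroye et al (1996) and the conditional independence of the labels,

$$\mathbb EL(\hat g_{n,k})-L(g^\star)\le\frac1{\sqrt k}+\frac2k\sum_{j\le k}\mathbb E|\eta(X^{(j)})-\eta(X)|.$$

Condition on $X$, on $R=\|X^{(k+1)}-X\|$ and on the tie-breaking variable of $X^{(k+1)}$. Up to their order, the first $k$ neighbors are then drawn from a mixture of $\mu$ conditioned on the open ball and on the closed ball of radius $R$.

Take $r_0=(\ln(n/k))^{-\gamma/\theta}$. Since $\gamma/\theta<1/2$, (5.2) gives $\mu(\mathcal B(X,r_0))\ge\sqrt{k/n}$ outside an event of probability $O(r_0)$. The Chebyshev Inequality then yields $\mathbb P(R>r_0)\le Cr_0+4/\sqrt{nk}$. We conclude with (5.5). □

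### 5.3 Proof of Proposition 4.2

Take $r\in[\ell^{1-\vartheta},\ell^{1-3\vartheta}]$, and put $\delta=\ell^{\alpha'}$ and $\omega=r/\ell$. After scaling, $\sigma(y)=\bar\sigma(ry)/(1+\delta\cos\omega y)$. By the choice of $\vartheta$,

$$r^{-c}\le\omega\le r^{-1/4}\qquad\text{and}\qquad e_*:=\omega^2(\delta^2+r)\le\delta\omega^{-4}.$$

We need two lemmas on Brownian motions with volatility $\varsigma$ on $[0,2T]$. Let $d_0=\Lambda^{10}/\omega$ and $t_0=\Lambda^9/\omega^2$.

**Lemma 5.6.** *Let $w$ be regular, and let $K$ be the event that the Brownian motion $W'$ stays between two walls that are within $d_0/4$ of $w-\rho$ and $w+\rho$. For $t\in[1,2T-1]$, let $G_t=\{|W'_{t-t_0}-w_{t-t_0}|\ge\rho-d_0\}$. Then $\mathbb E[e^{\mathrm i\omega W'_t};K\setminus G_t]=O(e^{-\Lambda^8})$.*

**Proof.** On $[t-t_0,t+t_0]$, the path $w$ oscillates by at most $d_0/4$. So does $W'$, outside an event of probability $e^{-\Lambda^8}$. Off $G_t$, we may therefore drop the constraint inside this interval. Given $W'$ outside the interval, $W'_t$ is Gaussian with variance $\varsigma^2t_0/2$, and its characteristic function at $\omega$ has modulus $e^{-\varsigma^2\Lambda^9/4}$. □

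Define

$$\Psi_j(w)=\int_T^{T+1}\cos(j\omega w_t)\,\mathrm dt,\qquad M(w)=\frac{\cos\omega w_{2T}-\cos\omega w_0}2+\frac{\omega^2\varsigma^2}4\int_0^{2T}\cos(\omega w_s)\,\mathrm ds .$$

By Itô's formula, $M(W)=-\frac\omega2\int_0^{2T}\sin(\omega W)\mathrm dW\prec\omega$. Under $\mathbb P_0$, let $W$ be a Brownian motion and, given $W$, let $W'$ and $W''$ be independent Brownian motions started at $W_0$ and conditioned to stay within $\rho$ of $W$. We write $\langle\cdot\rangle$ for the mean over $W'$ given $W$. The next lemma is proved in the Appendix.

**Lemma 5.7.** *For $j=1,2$, the means $\mathbb E_0\Psi_j(W)$ and $\mathbb E_0\Psi_j(W')$ are negligible. Moreover,*

$$\Gamma:=\mathbb E_0\Big[\Psi_1(W')\big(M(W')-M(W'')+M(W)\big)-\Psi_1(W)M(W)\Big]\ge c\,\omega^{-2}.$$

**Proof of Proposition 4.2.** Let $\varphi=\sin(\omega\cdot)$. The main point is to show that

$$m_\rho^\varphi(y)\le-c\,\delta/\omega\qquad\text{for all }y\text{ and }\rho.\tag{5.6}$$

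*Change of variable.* Use Lemma 5.3 with $\tilde\sigma=\sigma$, $\varepsilon=C\delta\omega$, $\varepsilon'=0$ and $\varsigma=\bar\sigma(ry)$. Then $W=H(X)$ and $W'=H(X')$. For a suitable constant of integration,

$$H(z)=z+\frac\delta\omega\sin\omega z+O(r|z-y|^2),\qquad H''(z)=-\delta\omega\sin\omega z+O\big(r(1+|z-y|)\big).$$

Hence, up to errors $\prec e_*$, we have $\omega X=\omega W-\delta\sin\omega W$, and the drift of $W$ is $-\frac12\varsigma^2\delta\omega\sin\omega W$. With (2.1), it follows that, up to errors $\prec e_*$,

$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=1+\delta M(W),\qquad-\frac2{\omega\varsigma^2}A_{[T,T+1]}(X)=\Psi_1(W)-\frac\delta2-\frac{3\delta}2\Psi_2(W).\tag{5.7}$$

The same holds for $X'$ and $W'$.

*Straightening the tube.* Fix a center such that $X$ and $W$ are regular. Let $K=\{\|X'-X\|\le\rho\}$ and $K_0=\{\|W'-W\|\le\rho\}$. For $W'$, the walls of $K$ are $H(X\pm\rho)$, and their distance to $W\pm\rho$ is $\lesssim\delta/\omega$. By Lemma 5.3 (ii),

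$$\mathbb Q(K\triangle K_0)\lesssim(\delta/\omega)\,\mathbb Q(K_0).\tag{5.8}$$

This is too coarse for the term $\Psi_1$, where we must use oscillation. When $W$ and $W'$ are independent Brownian motions, each time $|W'-W|\ge\rho-d_0$ there is a probability at least $c$ that $|W'-W|$ exceeds $\rho+d_0$ within time $d_0^2$. Thus the event

$$\|W'-W\|\le\rho+d_0\quad\text{and}\quad\int_T^{T+1}\mathbf 1_{G_t}\,\mathrm dt>\Lambda^9d_0^2$$

has probability at most $e^{-c\Lambda^9}$. For all centers outside a negligible set, its conditional probability is at most $e^{-\Lambda^8}$. For these centers, Lemma 5.6 applied to $K$ and $K_0$, together with (5.8), gives

$$\langle\Psi_1\rangle\lesssim\omega^{-2},\qquad\mathbb E_{\mathbb Q}\big[\Psi_1(W')(\mathbf 1_K-\mathbf 1_{K_0})\big]\lesssim\delta\omega^{-3}\,\mathbb Q(K_0).\tag{5.9}$$

*Expansion.* By (5.7) and (5.8), $\mathbb P(K)/\mathbb Q(K_0)=1+\delta\langle M\rangle$ up to an error $\lesssim\delta/\omega$. Expand the numerator of $\bar A_\rho(X)$ in the same way, using (5.9) for $\Psi_1$. Up to an error $\lesssim\delta\omega^{-3}$, the quotient is

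$$-\frac2{\omega\varsigma^2}\bar A_\rho(X)=\langle\Psi_1\rangle-\frac\delta2-\frac{3\delta}2\langle\Psi_2\rangle+\delta\big(\langle\Psi_1M\rangle-\langle\Psi_1\rangle\langle M\rangle\big).$$

Here the error $\delta/\omega$ of the denominator is harmless, because it multiplies terms that are $\lesssim\omega^{-2}$.

We subtract the second formula of (5.7) and average over the center with the first one. Since $\Psi_j$ and $M$ are bounded by a power of $1/r$, negligible sets of centers can be restored. By Lemma 5.7, the terms linear in $\Psi_j$ are negligible, and we are left with

$$-\frac2{\omega\varsigma^2}m_\rho^\varphi(y)-\delta\,\Gamma\lesssim\delta\omega^{-3}.$$

As $\Gamma\ge c\omega^{-2}$, this proves (5.6).

*Conclusion.* The ratio of $\sqrt N$ to $N\delta/\omega$ is at most $\omega^{-5}$. Hence Lemma 5.4 gives $A_{[0,N]}(X')-A_{[0,N]}(X)\le-cN\delta/\omega$ outside its exceptional sets. In (2.2), the Lipschitz function $\bar\varphi+\psi_0$ contributes $O(1)$, by (2.1). Therefore

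$$F(X')-F(X)\ge c\,\ell^{\beta'}rN\delta/\omega-C=c\,\ell^{\alpha'+\beta'-1}\omega^{-2}-C\ge\ell^{-\vartheta}.$$

Take $X'$ in class 0. Outside a negligible set of centers, for all $R\in[r,2r]$,

$$\frac{\mu_1(\mathcal B(X,R))}{\mu_0(\mathcal B(X,R))}=\int e^{F}\,\mathrm d\nu^X_{[0,N]}\ge\frac12\exp\big(F(X)+\ell^{-\vartheta}\big).$$

The variable $F(X)$ is bounded in $\mathbb L^2$ uniformly in $\ell$, and $O(\Lambda)$ values of $r$ cover the range of $R$. This gives the first claim. For the opposite sign, take $X'$ in class 1 and integrate $e^{-F}$. □

### 5.4 Proof of Theorem 4.1

We treat $y=1$, the other case being symmetric. Let $E_n$ be the following event: for each $k\in\mathscr K_n$, there is a radius such that the open ball around $X$ contains at least $k$ sample paths, while the closed ball contains fewer than $k/2$ sample paths with label 0. On $E_n$, we have $\hat g_{n,k}(X)=1$ for all $k\in\mathscr K_n$. By the Baire Theorem, it suffices to prove that for each $j$ the set

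$$\mathscr O_j=\big\{(\sigma_0,\varphi_0)\in\mathscr S:\ \mathbb P(E_n)>1-1/j\text{ for some }n\ge j\big\}$$

is open and dense.

*Openness.* When $(\sigma_0,\varphi_0)$ converges in $\mathscr S$, the scale and speed densities of both diffusions converge locally uniformly. By the representation of a diffusion as a time-changed Brownian motion, $\mu_0$ and $\mu_1$ converge weakly. For fixed labels, $E_n$ is an open condition on the paths. So $\mathbb P(E_n)$ is lower semicontinuous on $\mathscr S$, and $\mathscr O_j$ is open.

*Density.* Fix a Lipschitz pair $(\bar\sigma,\bar\varphi)\in\mathscr S$, and $\alpha'>\alpha$, $\beta'>\beta$ with $\alpha'+\beta'<1$. For each $n$, take the model of Proposition 4.2 with $\ell^{1-2\vartheta}=(\ln v_n)^{-1/2}$. These models converge to $(\bar\sigma,\bar\varphi)$ in $\mathscr S$. It remains to show that $\mathbb P(E_n)\to1$ along them.

By Lemma 5.1, in a time $R^2$ a diffusion moves up by $2R$ with probability at least $c$, and likewise down. Hence every ball of small radius $R$ has mass at most $e^{-c/R^2}$. Combining this with (5.2), we get, in probability,

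$$\frac{-\ln\mu(\mathcal B(X,\ell^{1-\vartheta}))}{\ln v_n}\to\infty,\qquad\frac{-\ln\mu(\mathcal B(X,\ell^{1-3\vartheta}))}{\ln v_n}\to0.\tag{5.10}$$

Since $\sigma_0$ is Lipschitz, a primitive of $1/\sigma_0$ maps $\mu$ to a law equivalent to Wiener measure. The concavity used in Lemma 5.3 (ii) then shows that spheres around $X$ have mass zero.

Fix $0<\varepsilon<1/4$. For each $i\ge0$ such that $[2^i,2^{i+1}[$ meets $\mathscr K_n$, choose $R_i$ with $n\mu(\mathcal B(X,R_i))=2^i/\varepsilon$. By (5.10) and Proposition 4.2, with probability tending to 1, all the $R_i$ lie in $[\ell^{1-\vartheta},\ell^{1-3\vartheta}]$ and $np_0\mu_0(\mathcal B(X,R_i))\le\varepsilon2^i$.

Given such an $X$, the Chebyshev Inequality shows that, outside an event of probability $20\varepsilon2^{-i}$, the ball of radius $R_i$ contains at least $2^{i+1}$ sample paths, of which fewer than $2^{i-1}$ have label 0. Summing over $i$ gives $\liminf\mathbb P(E_n)\ge1-40\varepsilon$, and $\varepsilon$ is arbitrary.

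Finally, a rule that answers $y$ with probability tending to 1 has a probability of error tending to $\mathbb P(Y\ne y)$. This gives the last assertion of the theorem. □

## 6 Appendix: proof of Lemma 5.7

We write the proof for $\varsigma=1$. Other values in $[1/\kappa,\kappa]$ only change the constants. Let $D'=W'-W$ and $D''=W''-W$. Let $d_t=\rho-|D'_t|$ be the distance from $W'$ to the walls, and put $\tau_0=\omega^{-19/10}$.

**Step 1: distant times.** Let $\tau=t-s\ge\tau_0$ and $\xi=W_t-W_s$. Write $W=W^\circ+\xi h$, where $h$ rises linearly from 0 to 1 on $[s,t]$ and is constant elsewhere. Then $W^\circ$ is independent of $\xi$. We claim that if $\Theta$ is a function of $(W^\circ,D',D'')$ with $|\Theta|\le1$, and $|\lambda|\ge\omega$, then

$$\mathbb E_0\big[e^{\mathrm i\lambda\xi}\,\Theta\big]\text{ is negligible.}\tag{6.1}$$

By the Cameron-Martin formula, the law of $(D',D'')$ given $(W^\circ,\xi)$ is the law for $\xi=0$, weighted by $e^{\xi S}$ and normalized, where $S=-(D'_t-D'_s+D''_t-D''_s)/\tau$. So the $j$-th derivative of $\mathbb E_0[\Theta|W^\circ,\xi]$ in $\xi$ is a joint cumulant, bounded by $C_j\mathbb E_0[|S|^j|W]$. By (5.1), (5.2) and $|S|\le8/\tau$, we have $\mathbb E_0|S|^j\lesssim\tau^{-j/2}$ for each $j$. Integrating by parts $j$ times in the Gaussian variable $\xi$, we find that (6.1) is $\lesssim(\lambda^2\tau)^{-j/2}\le\omega^{-j/20}$. This proves the claim.

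Applied on $[0,1]$, (6.1) gives the first assertion of the lemma. Now let $U,V\in\{W,W',W''\}$, $t\in[T,T+1]$ and $s\in[0,2T]$. The mean of $\cos\omega(U_t+V_s)$ is negligible: use (6.1) on $[0,1]$ if $s\ge1$, and on $[1,2]$ otherwise. So is the mean of $\cos\omega(U_t-V_s)$ when $|t-s|\ge\tau_0$. Up to a negligible term, therefore,

$$\begin{aligned}\Gamma=\frac{\omega^2}8\int_T^{T+1}\!\!\int_{t-\tau_0}^{t+\tau_0}\mathbb E_0\big[&\cos\omega(W'_t-W'_s)-\cos\omega(W_t-W_s)\\&+\cos\omega(W'_t-W_s)-\cos\omega(W'_t-W''_s)\big]\,\mathrm ds\,\mathrm dt.\end{aligned}\tag{6.2}$$

**Step 2: the walls repel.** We show that

$$\mathbb P_0(d_t\le\varepsilon)\lesssim\varepsilon^3\qquad\text{for }t\in[1,2T-1]\text{ and }\varepsilon\ge r.\tag{6.3}$$

For this step, let $W,W'$ be independent and unconditioned. Let $u=\Lambda^{-20}$ and $K_0=\{\|W'-W\|\le\rho\}$, and let $K_1$ be the same event with the constraint dropped on $]t-u,t+u[$. Let $Z_0$ and $Z_1$ be their probabilities given $W$. Note that $Z_1$ depends only on $W$ outside this interval.

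Suppose that $W$ is regular. Then it is within $\Lambda^{-8}/2$ of its chord on the interval, and so is $W'$ with conditional probability at least $1/2$. Hence $Z_1\le2\mathbb P(\|W'-W\|\le\rho+\Lambda^{-8}|W)$, which is $\lesssim Z_0$ by Lemma 5.3 (ii). Thus

$$\mathbb P_0(d_t\le\varepsilon,\ W\text{ regular})\lesssim\mathbb E\big[Z_1^{-1};\,K_0,\ d_t\le\varepsilon\big].$$

Given both paths outside the interval, $D'$ is a Brownian bridge with volatility $\sqrt2$. It is within $\varepsilon$ of a wall at time $t$ with probability at most $C\varepsilon/\sqrt u$. Each of its two halves then avoids this wall with probability at most $C\varepsilon/u$, by the reflection principle. Since $\mathbb E[Z_1^{-1};K_1]=1$, (6.3) follows.

By Lemma 5.6 and (6.3), $\mathbb E_0|\langle e^{\mathrm i\omega W'_t}\rangle|\lesssim\omega^{-3}$. This bounds the means of both terms on the second line of (6.2). Their total contribution is $\lesssim\omega^2\tau_0\,\omega^{-3}=\omega^{-29/10}$.

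**Step 3: the neighbor has smaller increments.** For a step function $h$, define the quadratic form

$$\mathscr Q(h)=\|h\|_2^2-\mathbb E_0\Big(\int h\,\mathrm dW'\Big)^2 .$$

Let $\Sigma$ be the covariance operator of $h\mapsto\int h\,\mathrm dW'$ given $W$, acting on $\mathbb L^2([0,2T])$. Conditioning a Gaussian measure on a convex set does not increase the variance of a linear functional (Brascamp and Lieb, 1976). So $0\le\Sigma\le\mathrm{Id}$.

Put $\xi=\int h\,\mathrm dW$, $\zeta=\langle\int h\,\mathrm dD'\rangle$ and $v=\mathbb E_0(h,\Sigma h)$. The variable $\zeta$ is bounded, and it is centered by symmetry. As in Step 1, the Cameron-Martin formula shows that the gradient of $\zeta$ along the Cameron-Martin space is $-\Sigma h$. This gradient is bounded, so $\zeta$ belongs to the first Gaussian Sobolev space (Chapter 5 in Bogachev, 1998).

Gaussian integration by parts gives $\mathbb E_0\xi\zeta=-v$. Since $\mathbb E_0(\int h\,\mathrm dW')^2=\mathbb E_0(\xi+\zeta)^2+v$, we get $\mathscr Q(h)=v-\mathbb E_0\zeta^2$. Let $\zeta=\sum_{j\ge1}\zeta_j$ be the Wiener chaos expansion. As $\Sigma^2\le\Sigma$,

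$$\mathscr Q(h)\ge\mathbb E_0\|\Sigma h\|_2^2-\mathbb E_0\zeta^2=\sum_j(j-1)\mathbb E_0\zeta_j^2\ge\mathbb E_0(\zeta-\zeta_1)^2\ge0 .$$

Take $h=\mathbf 1_{[s,t]}$, with $1/2\le t-s\le1$ and $t\le2T-1$. The interval $[t-1/2,t+1/2]$ is calm with probability at least $c$, so $v\ge c$ by Lemma 5.2 (i). Since $\mathbb E_0\xi\zeta_1=-v$, the Gaussian variable $\zeta_1$ has standard deviation at least $c$. But $|\zeta|\le4$. Hence

$$\mathscr Q(\mathbf 1_{[s,t]})\ge\mathbb E_0(|\zeta_1|-4)_+^2\ge c .$$

Now let $\tau\le\tau_0$ and $j=\lfloor1/\tau\rfloor$. Because $\mathscr Q$ is nonnegative, the Cauchy-Schwarz Inequality gives

$$c\le\mathscr Q(\mathbf 1_{[t,t+j\tau]})\le j\sum_{i<j}\mathscr Q(\mathbf 1_{[t+i\tau,t+(i+1)\tau]}).$$

Integrating over $t\in[T,T+\tau]$, we obtain

$$\int_T^{T+1}\mathscr Q(\mathbf 1_{[t,t+\tau]})\,\mathrm dt\ge c\,\tau^2.\tag{6.4}$$

**Step 4: only the second moment matters.** Let $s\in[T-1,T+1]$, $\tau\le\tau_0$ and $\Delta=W'_{s+\tau}-W'_s$. Set

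$$\Phi=\cos\omega\Delta-e^{-\omega^2\tau/2}\Big(1-\frac{\omega^2}2(\Delta^2-\tau)\Big).$$

We show that $\mathbb E_0\Phi\lesssim\omega^{-13/5}$. Irregular centers contribute a negligible amount. Let $d_*=\Lambda^6\omega^{-9/10}$. Before conditioning, $\Phi\prec\omega^{1/10}$. By (5.1) and (6.3), the event $\{d_s<d_*\}$ therefore contributes $\lesssim\omega^{1/10}d_*^3\lesssim\omega^{-13/5}$.

On $\{d_s\ge d_*\}$, condition on $W$ and on $W'$ up to time $s$, and let $u=d_s^2/\Lambda^{10}\in[\tau_0,1]$. As in Lemma 5.6, the constraint on $]s,s+u[$ can be dropped at a negligible cost. Put

$$G=\frac{W'_{s+u}-W'_s}{\sqrt u},\qquad z=\frac{\omega^2\tau^2}u\le\Big(\frac{d_*}{d_s}\Big)^2\le1 .$$

Given $W'$ outside $]s,s+u[$, the variable $\Delta$ is now Gaussian, with mean $\tau G/\sqrt u$ and variance $\tau-\tau^2/u$. The conditional mean of $\Phi$ is thus

$$e^{-\omega^2\tau/2}\Big(e^{z/2}\cos(\sqrt z\,G)-1+\frac z2(G^2-1)\Big)=O\big(z^2(1+G^4)\big).$$

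Since $G\prec1$, this event contributes $\lesssim\mathbb E_0[(d_*/d_s)^4;d_s\ge d_*]$, up to a negligible term. Summing (6.3) over dyadic values of $d_s$ shows that this is $\lesssim d_*^3$. We have proved that

$$\mathbb E_0\cos\omega\Delta-e^{-\omega^2\tau/2}-\frac{\omega^2}2e^{-\omega^2\tau/2}\,\mathscr Q(\mathbf 1_{[s,s+\tau]})\lesssim\omega^{-13/5}.\tag{6.5}$$

**Step 5: conclusion.** Insert (6.5) into the first line of (6.2), noting that $\mathbb E_0\cos\omega(W_t-W_s)=e^{-\omega^2|t-s|/2}$. Use $\mathscr Q\ge0$ for $s<t$, and (6.4) for $s>t$. With Step 2, we get

$$\Gamma\ge c\,\omega^4\int_0^{\tau_0}\tau^2e^{-\omega^2\tau/2}\,\mathrm d\tau-\Lambda^C\omega^{-5/2}\ge c\,\omega^{-2},$$

because $\omega^2\tau_0\to\infty$ and $\omega\ge r^{-c}$. □
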